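# Anti-Concentrated Confidence Bonuses with $\tilde\Theta(d^{1/3})$ Ensemble Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of regressors fitted to random noise can stand in for the elliptical bonus of LinUCB. The costly step is the *update*, in which the targets are resampled, the ensemble is refitted, and the action set is searched. For $A$ fixed actions in dimension $d$, the Lazy-ACB algorithm of Ash et al. (2022) has regret $\tilde O(d\sqrt{T\log A})$ and makes $\tilde O(d\log A)$ updates. We show that the number of updates can be sublinear in the dimension. With any ensemble size $M$, our algorithm has regret $O(\sqrt{dT\min\{d,\log A\}})$ at constant confidence and makes $\tilde O(d/M+\min\{d^{1/3},\log A\})$ updates. Thus $d^{2/3}$ regressors, updated $\tilde O(d^{1/3})$ times, attain the minimax rate $d\sqrt T$ on every compact action set. The update count is optimal up to logarithmic factors: with fewer updates, any algorithm that finds actions by maximizing its members' scores has linear regret.

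## 1 Introduction

Optimistic algorithms explore by adding a measure of uncertainty to each estimated reward. In linear bandits the standard measure is the elliptical bonus, which gives nearly minimax regret (Dani et al., 2008; Abbasi-Yadkori et al., 2011). It is the square root of a quadratic form, and can be intractable to maximize over a large action set.

Anti-concentrated confidence bonuses (ACB; Ash et al., 2022) replace it with the absolute predictions of regressors trained on noise. Each regressor's optimistic action can then be found by linear optimization, and the regressors can be handled in parallel. Successive updates of the ensemble remain sequential. The main theorem of Ash et al. shows that about $d\log A$ updates suffice for fixed actions. They leave open whether the dependence on $\log A$ can be removed from the regret.

One might expect $d$ updates to be necessary, since there are $d$ directions to explore and all the members may favor the same few. We show that the right number is $d^{1/3}$.

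### 1.1 Our contributions

We give a variant of Lazy-ACB in which every member nominates an action at every update. It improves both conclusions of the original theorem. The regret is at most of order $d\sqrt T$, however large $A$ is. The number of updates falls to $\tilde O(d^{1/3})$, with only $\tilde O(d)$ regressors fitted in total. For $A=\mathrm{poly}(d)$, an ensemble of size $d$ needs only polylogarithmically many updates.

The main new tool is a contraction inequality for Gaussian width (Lemma 3). If $m$ new actions suffice to make most nominations well estimated, then adding them shrinks the expected largest bonus by a factor $1-\Omega(1/\sqrt{m})$. This maximum ranges over the whole action set, including actions that no member has found.

We also prove a lower bound that matches the number of updates for every $M$ and every $A\ge d$, up to logarithmic factors in $d,M,T$ and $1/\delta$.

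### 1.2 Related work

**Randomized exploration.** Janz et al. (2026) prove $\tilde O(d^{3/2}\sqrt T)$ regret for ensemble sampling with $\tilde O(d)$ members. Hwang and Oh (2026) reduce the ensemble size and also obtain $\tilde O(d\sqrt{T\log A})$ regret, using $O(d\log T)$ resamplings. Both methods refit the ensemble and search the action set in every round. Kitamura et al. (2026) study absolute perturbations like those of ACB. Gopalan (2026) attains $O(d\sqrt T)$ expected regret with one fresh Gaussian sample and one linear optimization per round. As in that work, we freeze the reward estimate while choosing actions, and compare the estimation error with a Gaussian.

**Batched bandits and experimental design.** Rewards need only be inspected $O(\log\log T)$ times (Cesa-Bianchi et al., 2013; Yu and Oh, 2025). For linear bandits, each batch then requires a design. It is computed either from an explicit list of actions or, as in Hanna et al. (2023), through a long adaptive sequence of linear optimizations. The latter method has regret $\tilde O(d^{3/2}\sqrt T)$.

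Our outer loop is assembled from known ideas: this batch schedule, the rescaling of actions by estimated gaps (Hanna et al., 2023), designs of small Gaussian width (Wagenmaker et al., 2021), the determinant analysis of design algorithms (Khachiyan, 1996), and phase-dependent confidence levels (Wang, 2026). Our contribution is to build the design in few updates.

**Parallel optimization.** Our lower bound adapts the method of Karp et al. (1988) and Nemirovski (1994), in which each round of queries uncovers one level of a hidden hierarchy. The exponent $1/3$ also arises in those works. Carmon et al. (2023) reuse Gaussian queries at nearby centers by reweighting them. Our analysis makes a related change of measure between nearby covariances.

## 2 Preliminaries

We identify actions with their features. The action set $\mathcal A\subset\mathbb R^d$ is fixed and compact, with cardinality $A\in[2,\infty]$. In round $t$ the learner plays $x_t\in\mathcal A$ and receives $\langle x_t,\theta^*\rangle+\eta_t$. The noise $\eta_t$ is centered and $\sigma^2$-subgaussian conditionally on $x_t$, the past, and the learner's randomness so far. The gaps and the regret are
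$$\Delta(x)=\max_{x'\in\mathcal A}\langle x'-x,\theta^*\rangle,\qquad R(T)=\sum_{t=1}^T\Delta(x_t).$$
We assume $\|x\|\le B$ on $\mathcal A$ and $\|\theta^*\|\le W$. The main text takes $B=W=\sigma=1$. Put
$$\kappa=\min\{d,\,2\log(2A)\},\qquad \Gamma=\min\{d^{1/3},\kappa\}.$$
The notation $\tilde O$ hides logarithms of $d,M,T$ and $1/\delta$, but never $\log A$.

**Updates.** A *query* consists of vectors $u,w\in\mathbb R^d$ and a function $\psi:\mathbb R^2\to\mathbb R\cup\{\infty\}$ with convex sublevel sets. It returns an action maximizing $\psi(\langle x,u\rangle,\langle x,w\rangle)$. Ties are broken by a fixed measurable rule that is part of the instance. An *update* is a set of at most $M$ simultaneous queries, which may depend on everything observed earlier. An *ensemble algorithm of size $M$* accesses $\mathcal A$ only through updates, and plays only actions that have been returned. Its other computations are unrestricted.

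Thompson sampling, ensemble sampling and ACB are ensemble algorithms. At an update, Lazy-ACB resamples its targets, fits regressors $w^{(1)},\dots,w^{(M)}$, and maximizes $\langle x,\hat\theta\rangle+\beta\max_j|\langle x,w^{(j)}\rangle|$. This amounts to taking the best answer to $M$ queries with $\psi(a,b)=a+\beta|b|$. Its guarantee is our baseline.

**Theorem 1** (Lazy re-randomization; Ash et al., 2022). *With $M=\lceil\log(AT/\delta)\rceil$ and with probability at least $1-\delta$, Lazy-ACB has regret $\tilde O(d\sqrt{T\log A})$ and makes $O(d\log(AT/\delta)\log T)$ updates.*

## 3 Lazy ACB with parallel nominations

Our algorithm fits its ensemble to a *plan*, a finitely supported function $n:\mathcal A\to[0,\infty)$ that says how often each action will be played in the next batch. Let $V(n)=\lambda I+\sum_x n(x)xx^\top$. A member draws independent targets $y_x\sim\mathcal N(0,1)$ and $y_0\sim\mathcal N(0,I)$, and computes
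$$w=\arg\min_v\ \sum_{x:\,n(x)>0}\big(\sqrt{n(x)}\langle x,v\rangle-y_x\big)^2+\|\sqrt\lambda\, v-y_0\|^2. \tag{1}$$
The normal equations give $w\sim\mathcal N(0,V(n)^{-1})$.

The member nominates an action maximizing $|\langle x,w\rangle|/g(x)$, where $g(x)$ is the estimated gap plus a tolerance $\epsilon$. This is the member's ACB action, with $\beta$ chosen so that the optimistic value exceeds the greedy value by $\epsilon$. It is a valid query: take $\psi(a,b)=|b|/(c-a)$ for $a<c$ and $\psi=\infty$ otherwise, where $c=\epsilon+\max_x\langle x,\hat\theta\rangle$.

---

**Algorithm 1: Parallel Lazy-ACB**

**Parameters:** ensemble size $M$; $\lambda,\zeta,L$ and $(\epsilon_\ell,s_\ell,\gamma_\ell,E_\ell,K_\ell)_\ell$, set in Appendix A.

Set $n\equiv0$ and $\hat\theta_L=0$. For each phase $\ell=L,L-1,\dots,1$:

1. Find the greedy value and define $g_\ell(x)=\epsilon_\ell+\max_{x'}\langle x'-x,\hat\theta_\ell\rangle$.
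2. Run epochs until one is not full, or until $E_\ell$ have been run. An epoch first multiplies $n$ by $\min\{1,\ d\gamma_\ell/\sum_xn(x)g_\ell(x)^2\}$. It then repeats the following update $K_\ell$ times.
   - Resample all targets and fit $w^{(1)},\dots,w^{(M)}$ by (1).
   - In parallel, find for each $j$ an action $x^{(j)}$ that maximizes $|\langle x,w^{(j)}\rangle|/g_\ell(x)$ to within a factor $1-\zeta$.
   - For $x=x^{(1)},\dots,x^{(M)}$ in turn: if $\gamma_\ell\|x\|^2_{V(n)^{-1}}>s_\ell\, g_\ell(x)^2$ for the current $n$, *accept* $x$ and add $\gamma_\ell/g_\ell(x)^2$ to $n(x)$.

   An epoch stops immediately at its $d$-th acceptance, and is then called *full*.
3. Play each $x$ for $\lceil n(x)\rceil$ rounds. Let $\hat\theta_{\ell-1}$ be the $\lambda$-regularized least-squares estimate from these rounds alone.

Afterwards, repeat a maximizer of $\langle x,\hat\theta_0\rangle$. Stop whenever $T$ rounds have been played.

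---

Our guarantees follow. The proofs, and a statement for general $B,W,\sigma$, are in Appendices A and B.

**Theorem 2** (Regret and number of updates). *Let $M\ge1$, $T\ge 3$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R(T)\le O\Big(\sqrt{dT\min\{d,\log A\}\log(e/\delta)}\Big).$$
*On every run, its number of updates, and hence of re-randomizations, is*
$$O\left(\Big(\frac{d+\log(1/\delta)}{M}+\min\{d^{1/3},\log A\}\log T\Big)\log(2\kappa\log T)\right).$$

At the ensemble size of Theorem 1, neither bound is worse than before. Larger ensembles give a polynomial saving in updates. The table compares the guarantees at constant $\delta$.

| Algorithm | Regret | Ensemble size | Updates |
|---|---|---|---|
| Ash et al. (2022) | $\tilde O(d\sqrt{T\log A})$ | $\tilde O(\log A)$ | $\tilde O(d\log A)$ |
| Janz et al. (2026) | $\tilde O(d^{3/2}\sqrt T)$ | $\tilde O(d)$ | $T$ |
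| Hwang and Oh (2026) | $\tilde O(d\sqrt{\kappa T})$ | $\tilde O(d)$ | $T$ |
| Gopalan (2026) | $O(d\sqrt T)$, in expectation | $1$ | $T$ |
| Theorem 2 | $O(\sqrt{d\kappa T})$ | $\lceil d^{2/3}\rceil$ | $\tilde O(d^{1/3})$ |
| Theorem 2 | $O(\sqrt{d\kappa T})$ | $d$ | $\tilde O(\min\{d^{1/3},\log A\})$ |

A nomination can be computed with logarithmically many linear optimizations (Appendix A.2). With $M=\lceil d^{2/3}\rceil$, the whole run therefore uses $\tilde O(d)$ linear optimizations, arranged in $\tilde O(d^{1/3})$ parallel rounds.

The exponent comes from two kinds of progress. Suppose an update accepts $m$ nominations, and $m$ is much smaller than $M$. It spends $m$ of the $\tilde O(d)$ acceptances that the determinant of $V(n)$ allows. By Lemma 3, it also shrinks the expected largest bonus by a relative amount of order $1/\sqrt m$. This can happen only about $\min\{d/m,\sqrt m\}\le d^{1/3}$ times. The next result shows that the worst case of this balance does occur.

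**Theorem 3** (Fewer updates force linear regret). *There is a universal $c>0$ with the following property. Let $A\ge d$, and suppose an ensemble algorithm of size $M$ always makes at most*
$$K\le c\left(\frac dM+\min\left\{\Big(\frac{d}{\log(2dM)}\Big)^{1/3},\ \frac{\log A}{\log(2dM)}\right\}\right)$$
*updates. Then $\mathbb E R(T)\ge cT$ on some noiseless instance with $B=W=1$ and at most $A$ actions.*

Theorem 3 concerns algorithms that reach the action set through queries. It does not restrict methods that read an explicit list of all the actions.

## 4 Conclusion

For fixed actions, an ensemble of size $M$ needs $\tilde\Theta(d/M+\min\{d^{1/3},\log A\})$ updates. Below this threshold the worst-case regret is linear, and at the threshold it is already $O(d\sqrt T)$.

The result is theoretical, and our constants are very large. Algorithm 1 stores $\tilde O(d)$ actions and solves linear systems in its acceptance test, so it does not reduce memory. We leave open the exact logarithmic factors, and whether a similar saving is possible for randomly changing action sets.

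## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- J. T. Ash, C. Zhang, S. Goel, A. Krishnamurthy, S. Kakade. Anti-concentrated confidence bonuses for scalable exploration. ICLR, 2022. arXiv:2110.11202.
- Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.
- N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.
- S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.
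- O. Hanna, L. Yang, C. Fragouli. Efficient batched algorithm for contextual linear bandits with large action space via soft elimination. NeurIPS, 2023.
- T. Hwang, M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.
- D. Janz, A. Akhavan, C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- R. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. *J. Comput. Syst. Sci.*, 1988.
- L. Khachiyan. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.*, 1996.
- T. Kitamura, S. Liu, C. Szepesvári. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
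- K. Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.
- S. Yu, M. Oh. Optimal and practical batched linear bandit algorithm. ICML, 2025.

## A Proof of the regret bound

The letter $C$ denotes universal constants. Let $s_0\ge1500$ be a universal constant, large enough for Step 3 in Section A.2. The parameters are:

- $\nu=\sigma\sqrt{\log(e/\delta)}$, $\ \lambda=\nu^2/W^2$, $\ \epsilon_*=\nu\sqrt{d\kappa/T}$ and $\zeta=10^{-9}/\kappa$.
- $s_{\ell+1}=s_\ell^{5/4}$, $\ \epsilon_\ell=\epsilon_*s_\ell^5$ and $\gamma_\ell=\nu^2\kappa s_\ell^4$.
- $L$ is the least $\ell\ge0$ with $\epsilon_\ell\ge4BW$.
- $E_\ell=13+\lceil2\log\kappa/\log s_\ell\rceil$.
- $K_\ell=\big\lceil10^{10}\big((d+\log(1/\delta))/M+\Gamma\log(\kappa s_\ell)\big)\big\rceil$.

Note that $\epsilon_{\ell-1}=\epsilon_\ell/s_\ell$, $\ \gamma_{\ell+1}=s_\ell\gamma_\ell$ and $\sum_\ell1/s_\ell\le1/2$.

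Within a phase we drop the index $\ell$ and use the following notation:

- $\mathcal Z=\{\pm x/g(x):x\in\mathcal A\}$ is the rescaled action set.
- $h(w)=\max_{z\in\mathcal Z}\langle z,w\rangle$, which is a seminorm.
- $\Phi(V)=\mathbb E\,h(w)$ for $w\sim\mathcal N(0,V^{-1})$ is the *width* of $V$.
- $z(w)\in\mathcal Z$ is the rescaled nomination of a member $w$, signed so that $\langle z(w),w\rangle\ge(1-\zeta)h(w)$. The map $z(\cdot)$ is measurable and fixed throughout the phase.
- $\rho=\sqrt{s/\gamma}$, $\ \Phi^*=10\rho\sqrt\kappa=10s^{-3/2}/\nu$ and $p_0=1/20000$.

A nomination $z$ is accepted exactly when $\|z\|_{V^{-1}}>\rho$, and it then adds $\gamma zz^\top$ to $V$.

### A.1 Useful lemmas

**Lemma 1** (Gaussian facts). *Let $w\sim\mathcal N(0,V^{-1})$.*

*(a) The mean of $h$ under $\mathcal N(0,\Sigma)$ is nondecreasing in $\Sigma$ for the semidefinite order.*

*(b) $\max_{z\in\mathcal Z}\|z\|_{V^{-1}}\le\sqrt{\pi/2}\,\Phi(V)$ and $\mathbb E\,h(w)^2\le4\Phi(V)^2$.*

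*(c) For every $b\ge0$, $\ \mathbb E\sup\{|\langle z,w\rangle|:z\in\mathcal Z,\ \|z\|_{V^{-1}}\le b\}\le b\sqrt\kappa$, where $\sup\emptyset=0$.*

*Proof.* For (a), add an independent centered Gaussian and apply Jensen's inequality.

For (b), each $z$ satisfies $\Phi(V)\ge\mathbb E|\langle z,w\rangle|=\sqrt{2/\pi}\,\|z\|_{V^{-1}}$. The Gaussian Poincaré inequality then gives $\operatorname{Var}h(w)\le\max_z\|z\|^2_{V^{-1}}\le\frac\pi2\Phi(V)^2$.

For (c), Cauchy–Schwarz gives the bound $b\sqrt d$. The maximal inequality for at most $2A$ centered Gaussians gives $b\sqrt{2\log(2A)}$. ∎

The next lemma is a perturbation argument of a kind familiar from the study of Gaussian maxima (see Chatterjee, 2014).

**Lemma 2** (Near-maximizers are close). *Let $w\sim\mathcal N(0,I)$, $\Phi=\mathbb E\,h(w)$ and $b>0$. Let $y,z\in\mathcal Z$ be functions of $w$ such that $\mathbb E\langle y,w\rangle$ and $\mathbb E\langle z,w\rangle$ are at least $(1-b)\Phi$. Then $\mathbb E\|y-z\|\le2\sqrt{\pi b}\,\Phi$.*

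*Proof.* Let $\tilde w$ be an independent copy of $w$, and put $v=w+\sqrt{2b}\,\tilde w$. Then $\mathbb E\,h(v)=\sqrt{1+2b}\,\Phi\le(1+b)\Phi$. Also
$$h(v)\ge\max\{\langle y,v\rangle,\langle z,v\rangle\}=\tfrac12\langle y+z,v\rangle+\tfrac12|\langle y-z,v\rangle|.$$
The first term has mean at least $(1-b)\Phi$. Given $w$, the variable $\langle y-z,v\rangle$ is Gaussian with variance $2b\|y-z\|^2$. Whatever its mean, its expected absolute value is at least $2\sqrt{b/\pi}\,\|y-z\|$. Hence $\sqrt{b/\pi}\ \mathbb E\|y-z\|\le2b\Phi$. ∎

**Lemma 3** (Contraction of the width). *Let $V'\succeq V\succ0$ be fixed matrices with $\operatorname{rank}(V'-V)\le m$. Suppose that $\Phi(V)\ge\Phi^*$ and*
$$\Pr_{w\sim\mathcal N(0,V^{-1})}\big(\|z(w)\|_{V'^{-1}}>\rho\big)\le p_0. \tag{2}$$
*Then*
$$\Phi(V')\le\Big(1-\frac\alpha2\Big)\Phi(V),\qquad\text{where }\ \alpha=\max\Big\{\frac1{4\sqrt{m+1}},\ \frac{10^{-8}}\kappa\Big\}.$$

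*Proof.* After a linear change of coordinates we may assume $V=I$. Write $\Phi=\Phi(I)$, so that $\rho\le\Phi/(10\sqrt\kappa)$. Note that $\zeta\le\alpha/10$. For $w\sim\mathcal N(0,I)$, define
$$w'=V'^{-1/2}w,\qquad v=(1-\alpha)w+\alpha w'=Dw,\qquad D=(1-\alpha)I+\alpha V'^{-1/2}.$$
The eigenvalues $b_i$ of $D$ lie in $[1-\alpha,1]$, and at most $m$ of them differ from $1$. Since $D$ commutes with $V'$, we have $V'^{-1}\preceq D^2\preceq I$. Lemma 1(a) gives
$$\Phi(V')\le\mathbb E\,h(v)\le\Phi. \tag{3}$$
We claim that
$$\Pr\Big(\|z(v)\|_{V'^{-1}}>\frac{\Phi}{5\sqrt\kappa}\Big)\le\frac1{100}. \tag{4}$$

*Case $\alpha=1/(4\sqrt{m+1})$.* Let $P$ and $Q$ be the laws of $w$ and $v$. Integrating one coordinate at a time in an eigenbasis of $D$,
$$\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2=\prod_i\big(1-(1-b_i^2)^2\big)^{-1/2}\le(1-4m\alpha^2)^{-1/2}\le2.$$
By Cauchy–Schwarz, $Q(F)\le\sqrt{2P(F)}$ for every event $F$. Applying this to the event in (2) gives $\Pr(\|z(v)\|_{V'^{-1}}>\rho)\le\sqrt{2p_0}=1/100$, which implies (4).

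*Case $\alpha=10^{-8}/\kappa$.* The covariance of $v-w$ is at most $\alpha^2I$, so $\mathbb E\,h(v-w)\le\alpha\Phi$. Hence $\mathbb E\,h(v)\ge(1-\alpha)\Phi$, and
$$\mathbb E\langle z(v),w\rangle\ge(1-\zeta)\,\mathbb E\,h(v)-\mathbb E\,h(v-w)\ge(1-3\alpha)\Phi.$$
Also $\mathbb E\langle z(w),w\rangle\ge(1-\zeta)\Phi\ge(1-3\alpha)\Phi$. Lemma 2 gives $\mathbb E\|z(v)-z(w)\|\le7\sqrt\alpha\,\Phi$. By Markov's inequality,
$$\Pr\Big(\|z(v)-z(w)\|>\frac\Phi{10\sqrt\kappa}\Big)\le70\sqrt{\alpha\kappa}=0.007.$$
Since $\|\cdot\|_{V'^{-1}}\le\|\cdot\|$, this bound, (2) and the triangle inequality give (4).

In either case, split the expectation according to the event in (4). We use Lemma 1(c) off that event, and Cauchy–Schwarz with Lemma 1(b) on it:
$$\mathbb E\langle z(v),w'\rangle\le\frac\Phi5+\sqrt{\frac{\mathbb E\,h(w')^2}{100}}\le\frac{2\Phi}5.$$
Finally, by the definitions of $z(v)$ and $v$,
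$$h(v)\le\zeta h(v)+\langle z(v),v\rangle\le\zeta h(v)+(1-\alpha)h(w)+\alpha\langle z(v),w'\rangle.$$
Taking expectations and using (3) gives $\Phi(V')\le\big(\frac\alpha{10}+1-\alpha+\frac{2\alpha}5\big)\Phi=(1-\frac\alpha2)\Phi$. ∎

**Lemma 4** (One epoch). *Suppose an epoch starts, after its rescaling, from a matrix of width at most $\kappa s^6\Phi^*$. With conditional probability at least $1-\delta/(sE)$, it is either full or ends with width at most $\Phi^*$.*

*Proof.* Let $V_k$ and $V_{k+1}$ be the matrices before and after update $k$, and let $m_k$ be the number of acceptances in that update. Given the past, its nominations are i.i.d. with the law $\mu_k$ of $z(w)$, where $w\sim\mathcal N(0,V_k^{-1})$. Put $p_k=\mu_k\{z:\|z\|_{V_{k+1}^{-1}}>\rho\}$.

Reveal the nominations of the epoch one at a time. Let $X_i$ indicate that the $i$-th is accepted, and let $q_i$ be its conditional mean. The conditional mean of $e^{-X_i}$ is $1-(1-e^{-1})q_i\le e^{-q_i/2}$. So $\exp\sum_i(q_i/2-X_i)$ is a supermartingale. With probability at least $1-\delta/(sE)$, at the end of the epoch,
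$$\sum_iq_i\le2\sum_iX_i+2\log(sE/\delta).$$
Assume that this holds and that the epoch is not full. Then it contains $K$ complete updates, and $\sum_km_k<d$.

The matrix only increases during an update, so $q_i\ge p_k$ for each nomination $i$ of update $k$. Since $E\le\kappa s$,
$$M\sum_kp_k\le2d+2\log(1/\delta)+4\log(\kappa s).$$
By the choice of $K$, at most $K/4$ updates have $p_k>p_0$. Also, at most $K/4$ updates have $m_k>4d/K$. Call the remaining updates *good*. There are at least $K/2$ of them.

For a good update, the number $\alpha$ in Lemma 3 is at least $10^{-8}/\Gamma$. This is immediate if $\Gamma=\kappa$. If $\Gamma=d^{1/3}$, then $K\ge d^{1/3}$, so $m_k+1\le5d^{2/3}$ and $\alpha\ge1/(9d^{1/3})$.

The width never increases within the epoch. If the final width exceeded $\Phi^*$, Lemma 3 would apply to $(V_k,V_{k+1})$ at every good update. The final width would then be at most
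$$\kappa s^6\,\Phi^*\exp\Big(-\frac{10^{-8}K}{4\Gamma}\Big)\le\Phi^*,$$
a contradiction. ∎

We use Talagrand's comparison theorem in the following form (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose a random vector $X$ satisfies $\mathbb Ee^{\langle u,X\rangle}\le e^{\|u\|^2/2}$ for all $u$. Let $S\subset\mathbb R^d$ be bounded and $\xi\sim\mathcal N(0,I)$. Then, with probability at least $1-\delta'$,
$$\sup_{u\in S}|\langle u,X\rangle|\le C\Big(\mathbb E\sup_{u\in S}|\langle u,\xi\rangle|+\sqrt{\log(2/\delta')}\,\sup_{u\in S}\|u\|\Big). \tag{5}$$

**Lemma 5** (Estimation error). *Let $V=V(n)$ for the plan played in phase $\ell$. Conditionally on the history before it is played, with probability at least $1-\delta/s$,*
$$h(\hat\theta_{\ell-1}-\theta^*)\le C\nu\sqrt{\log s}\ \Phi(V).$$

*Proof.* Let $\bar V=V(\lceil n\rceil)\succeq V$. Then
$$\hat\theta_{\ell-1}-\theta^*=Y-\lambda\bar V^{-1}\theta^*,\qquad Y=\bar V^{-1}\sum_tx_t\eta_t,$$
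where the sum runs over the phase. The actions are fixed before any of these rewards is seen. Iterated conditioning therefore gives $\mathbb Ee^{\langle u,Y\rangle}\le\exp(\sigma^2\|u\|^2_{V^{-1}}/2)$ for all $u$.

Apply (5) with $X=V^{1/2}Y/\sigma$, $S=V^{-1/2}\mathcal Z$ and $\delta'=\delta/s$. By Lemma 1(b),
$$h(Y)\le C\sigma\sqrt{\log(2s/\delta)}\,\Phi(V)\le C\nu\sqrt{1+\log s}\ \Phi(V).$$
For the bias, Cauchy–Schwarz and Lemma 1(b) give $h(\lambda\bar V^{-1}\theta^*)\le\sqrt\lambda\,W\max_z\|z\|_{V^{-1}}\le\sqrt{\pi/2}\,\nu\,\Phi(V)$. ∎

### A.2 Regret bound

**Theorem 2** (General form). *Let $\Lambda=\log(16+4BW\sqrt T/\sigma)$. Then $L\le C\log\Lambda$, and Algorithm 1 always makes at most*
$$C\Big(\frac{d+\log(1/\delta)}M+\Gamma\Lambda\Big)\log(\kappa\Lambda)$$
*updates. With probability at least $1-\delta$,*
$$R(T)\le C\sigma\sqrt{d\kappa T\log(e/\delta)}+C\,BW\,dL(L+\log\kappa).$$
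*When $B=W=\sigma=1$, the second term is at most a constant multiple of the first.*

*Proof.* If the horizon falls inside a phase, extend the interaction with zero noise until all phases are complete. This can only increase the regret. Let $\mathcal I_\ell$ be the statement
$$|\langle x,\hat\theta_\ell-\theta^*\rangle|\le\tfrac14(\epsilon_\ell+\Delta(x))\quad\text{for all }x\in\mathcal A.$$
The statement $\mathcal I_L$ holds because $\epsilon_L\ge4BW$. Under $\mathcal I_\ell$, the maxima over $\mathcal A$ of $\langle x,\hat\theta_\ell\rangle$ and $\langle x,\theta^*\rangle$ differ by at most $\epsilon_\ell/4$. Consequently
$$\tfrac12(\epsilon_\ell+\Delta(x))\le g_\ell(x)\le\tfrac32(\epsilon_\ell+\Delta(x)). \tag{6}$$
Call phase $\ell$ *successful* if its plan has width at most $\Phi^*$ and $\mathcal I_{\ell-1}$ holds. Steps 1–3 show that if all earlier phases were successful, then phase $\ell$ is successful with conditional probability at least $1-2\delta/s_\ell$.

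**Step 1: the inherited plan.** Define $\operatorname{cost}(n)=\sum_xn(x)g(x)^2$. Each rescaling leaves cost at most $d\gamma$, and each acceptance adds $\gamma$. So from the first rescaling of a phase onward, the cost is at most $2d\gamma$.

Let $n_{\rm in}$ be the plan on entering phase $\ell$, and let $V_{\rm in}=V(n_{\rm in})$. We claim that
$$\operatorname{cost}(n_{\rm in})\le18sd\gamma,\qquad\max_{z\in\mathcal Z}\|z\|_{V_{\rm in}^{-1}}\le1/\nu. \tag{7}$$
For $\ell=L$, the plan is empty and $\|z\|_{V_{\rm in}^{-1}}\le BW/(\nu\epsilon_L)\le 1/\nu$.

For $\ell<L$, (6) gives $g_\ell\le3g_{\ell+1}$ and $g_{\ell+1}\le3s_{\ell+1}g_\ell$. The first inequality bounds the cost by $9\cdot2d\gamma_{\ell+1}=18sd\gamma$. The second, together with Lemma 1(b) for phase $\ell+1$, gives
$$\|z\|_{V_{\rm in}^{-1}}\le3s_{\ell+1}\sqrt{\pi/2}\cdot10s_{\ell+1}^{-3/2}/\nu\le1/\nu.$$

**Step 2: few epochs are full.** We have $V(cn)\succeq cV(n)$ for $c\in(0,1]$. By (7), the first rescaling factor is at least $1/(18s)$. The later ones are at least $1/2$. An acceptance multiplies the determinant by $1+\gamma\|z\|^2_{V^{-1}}>s$. After $k\ge1$ full epochs, therefore,
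$$\frac{(s/2)^k}{9s}\le\Big(\frac{\det V}{\det V_{\rm in}}\Big)^{1/d}\le\frac{\operatorname{tr}(V_{\rm in}^{-1}V)}d\le1+\frac{2\gamma}{\nu^2}\le3\kappa s^4.$$
The second inequality is AM–GM. The third uses $V_{\rm in}\succeq\lambda I$, (7) and the bound on the cost.

Thus $(s/2)^k\le\kappa s^6$. Since $s/2\ge\sqrt s$, we get $k\le12+2\log\kappa/\log s<E$. So the phase reaches an epoch that is not full.

Moreover $2^k\le\kappa s^6$, which also holds for $k=0$. Every epoch therefore starts, after rescaling, from a matrix $V\succeq V_{\rm in}/(18\kappa s^7)$. By (7) and Lemma 1(c), the width of this matrix is at most $\sqrt{18\kappa s^7}\,\sqrt\kappa/\nu\le\kappa s^6\Phi^*$.

**Step 3: success.** Apply Lemma 4 and a union bound over at most $E$ epochs. The plan that is played has width at most $\Phi^*$, except with probability $\delta/s$. By Lemma 5, except with further probability $\delta/s$,
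$$h(\hat\theta_{\ell-1}-\theta^*)\le10C\,s^{-3/2}\sqrt{\log s}\le\frac1{6s}.$$
The last inequality is our requirement on $s_0$. With (6), it gives
$$|\langle x,\hat\theta_{\ell-1}-\theta^*\rangle|\le\frac{\epsilon_\ell+\Delta(x)}{4s_\ell}\le\frac{\epsilon_{\ell-1}+\Delta(x)}4,$$
which is $\mathcal I_{\ell-1}$. Hence all phases are successful with probability at least $1-\sum_\ell2\delta/s_\ell\ge1-\delta$.

**Step 4: regret.** Since $\log s_\ell=(5/4)^\ell\log s_0$,
$$\sum_{\ell=1}^LE_\ell\le14L+8\log\kappa. \tag{8}$$
Each epoch adds at most $d$ actions, so every plan is supported on at most $Cd(L+\log\kappa)$ actions.

Suppose all phases are successful. Then (6) gives $\Delta\le2g_\ell\le2g_\ell^2/\epsilon_\ell$, and the regret of phase $\ell$ is
$$\sum_x\lceil n(x)\rceil\Delta(x)\le\frac{4d\gamma_\ell}{\epsilon_\ell}+2BW|\operatorname{supp}n|\le\frac{4T\epsilon_*}{s_\ell}+C\,BW\,d(L+\log\kappa).$$
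The final greedy action has $g_0(x)=\epsilon_0$, so its gap is at most $\epsilon_0=s_0^5\epsilon_*$ by (6). Summing these contributions proves the regret bound, since $T\epsilon_*=\nu\sqrt{d\kappa T}$.

**Step 5: updates.** If $L=0$, there is a single update. If $L\ge1$, the minimality of $L$ gives
$$s_L^4=s_{L-1}^5<4BW/\epsilon_*. \tag{9}$$
Using $\kappa\le d$ and $\nu\ge\sigma$, we obtain $\log(\kappa s_L)\le\Lambda$, and hence $L\le C\log\Lambda$. Counting the greedy queries as updates, there are at most $L+1+\sum_\ell E_\ell K_\ell$ updates. The stated bound follows from (8).

Finally, if $B=W=\sigma=1$ and $L\geq 1$, then (9) gives $dL(L+\log\kappa)\le2d\kappa L^2\le Cd\kappa s_L^4\le4C\sqrt{d\kappa T}$. ∎

**Computing a nomination by linear optimization.** For $t>0$, we have $h(w)\ge t$ if and only if
$$\max_x\big\{\langle x,\hat\theta\rangle+|\langle x,w\rangle|/t\big\}\ge\epsilon+\max_x\langle x,\hat\theta\rangle.$$
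In that case a maximizer of the left side has $|\langle x,w\rangle|/g(x)\ge t$. The left side takes two linear optimizations, in the directions $\hat\theta\pm w/t$.

A maximizer of $|\langle x,w\rangle|$ has a ratio within a factor $\max_xg(x)/\epsilon$ of $h(w)$. Under (6), this factor is $e^{O(\Lambda)}$. So on the event of Theorem 2, bisection on $\log t$ finds a $(1-\zeta)$-approximate nomination with $O(\log(\kappa\Lambda))$ linear optimizations.

## B Proof of the lower bound

The hard action set has $m$ independent levels of slowly decreasing scale. In any fixed plane, each level projects to almost a disc, and so hides all later levels. Throughout this appendix, $m\le d$ and
$$u=2\log(100dM),\qquad\tau=\frac1{4m},\qquad N=\lceil e^{72mu}\rceil.$$
We write $\mathbb D$ for the closed unit disc in $\mathbb R^2$.

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). Consider a standard Gaussian $a\times b$ matrix with $a\ge b$. Its largest singular value is at most $\sqrt a+\sqrt b+t$, and its smallest is at least $\sqrt a-\sqrt b-t$, each with probability at least $1-e^{-t^2/2}$.

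### B.1 A useful lemma

**Lemma 6** (Planar projections are round). *Let $k\ge1152m^2u$. Let $G\in\mathbb R^{d\times k}$ and $\xi_1,\dots,\xi_N\in\mathbb R^k$ have independent standard Gaussian entries. Fix $U\in\mathbb R^{d\times2}$ with orthonormal columns, and put $r=\sqrt{2k\log N}$. With probability at least $1-4e^{-u}$,*
$$(1-\tau)\,r\,\mathbb D\ \subseteq\ \operatorname{conv}\{U^\top G\xi_i:i\le N\}\ \subseteq\ (1+\tau)\,r\,\mathbb D.$$

*Proof.* Let $\omega=\tau/3=1/(12m)$ and $b=\sqrt{2\log N}$. The matrix $U^\top G$ is a standard Gaussian $2\times k$ matrix, and $\sqrt2+\sqrt{2u}\le\omega\sqrt k$. So, except with probability $2e^{-u}$, the eigenvalues of $S=(U^\top GG^\top U)^{1/2}$ lie in $[(1-\omega)\sqrt k,(1+\omega)\sqrt k]$. Given $G$, we can write $U^\top G\xi_i=Sy_i$, where the $y_i$ are i.i.d. $\mathcal N(0,I_2)$.

For the outer inclusion,
$$\Pr\big(\max_i\|y_i\|>(1+\omega)b\big)\le N^{1-(1+\omega)^2}\le e^{-u}.$$

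For the inner inclusion, take $\lceil4\pi/\omega\rceil\le152m\le e^u$ equally spaced unit vectors. Every unit vector is within distance $\omega/4$ of one of them. A standard Gaussian exceeds $t\ge1$ with probability at least $e^{-t^2/2}/(6t)$. So each of these vectors $v$ satisfies
$$\Pr\big(\max_i\langle y_i,v\rangle<(1-\omega/2)b\big)\le\exp\Big(-\frac{N^{\omega/2}}{6b}\Big)\le\exp(-e^{2u})\le e^{-2u}.$$
Here we used $N^{\omega/2}\ge e^{3u}$ and $6b\le73\sqrt{mu}\le e^u$. The union bound over $v$ costs $e^{-u}$.

Outside these failure events, the support function of $\operatorname{conv}\{y_i\}$ in any unit direction is at most $(1+\omega)b$, and at least
$$(1-\omega/2)b-\tfrac\omega4(1+\omega)b\ge(1-\omega)b.$$
Apply $S$, and use $(1-\omega)^2\ge1-\tau$ and $(1+\omega)^2\le1+\tau$. ∎

### B.2 Proof of Theorem 3

An algorithm needs at least one update to play at all, so $K\ge1$. Also, $K$ is at most $2c$ times the larger of the two terms in the theorem. We treat the two cases separately.

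**The term $d/M$.** For $c\le1/4$ we have $KM\le d/2$. Take $\mathcal A=\{e_1,\dots,e_d\}$ and $\theta^*=e_i$, with $i$ uniform. Consider the run in which all rewards are zero. It is independent of $i$ and returns at most $d/2$ actions, so it misses $e_i$ with probability at least $1/2$. In that case it coincides with the true run, whose regret is $T$. Hence $\mathbb ER(T)\ge T/2$ for some $i$.

**The second term.** Put $m=K+1\le2K$ and $k=\lfloor d/(2m)\rfloor$. Since $u\le14\log(2dM)$, a sufficiently small universal $c$ ensures
$$k\ge1152m^2u,\qquad\log(mN)\le74mu\le\log A.$$
For $j\le m$ and $i\le N$, draw independent standard Gaussian $G_j\in\mathbb R^{d\times k}$ and $\xi_{j,i}\in\mathbb R^k$. Let $q=(1-\tau)/(1+\tau)$, so that $q^m\ge1-2m\tau=1/2$. Define
$$\mathcal A_j=\Big\{\frac{q^j\,G_j\xi_{j,i}}{9\sqrt{dk}}:i\le N\Big\},\qquad\mathcal A=\bigcup_{j\le m}\mathcal A_j.$$
Ties are broken by the smallest $j$, and then by the smallest $i$. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $G_1,\dots,G_{m-1}$. Its rank is at least $d/2$. Let $\theta^*$ be the unit vector in the direction of $\Pi G_m\xi_{m,1}$. Every action in the first $K$ levels then has reward zero.

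*Norms and optimal reward.* By Gaussian concentration, $\|G_j\|\le3\sqrt d$ and $\|\xi_{j,i}\|\le3\sqrt k$ for all $j$ and $i$, except with probability $me^{-d/2}+mNe^{-2k}$. In that case $\mathcal A$ lies in the unit ball.

Given $\Pi$ and $\xi_{m,1}$, the vector $\Pi G_m\xi_{m,1}$ has law $\|\xi_{m,1}\|\,\mathcal N(0,\Pi)$. Chebyshev's inequality gives $\Pr(\chi^2_a\le a/2)\le8/a$. Hence $\|\Pi G_m\xi_{m,1}\|\ge\sqrt{dk}/4$, except with probability $8/k+16/d$. In that case the optimal reward is at least $q^m/36\ge1/72$.

*Each update uncovers at most one level.* Define a simulated run, with the same internal randomness, in which all rewards are zero and update $i$ is answered from $\mathcal A_1\cup\dots\cup\mathcal A_i$. The queries of its $i$-th update depend only on the internal randomness and on the levels before $i$. They are therefore independent of levels $i,\dots,m$.

For each query of update $i$, choose a matrix $U$ with two orthonormal columns whose span contains the query's two vectors. Apply Lemma 6 to each level $j\ge i$. Over all updates, these inclusions hold simultaneously except with probability $4KMme^{-u}\le4\cdot10^{-4}$. For $j>i$ we have $q^j(1+\tau)\le q^i(1-\tau)$, so they imply
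$$U^\top\mathcal A_j\subseteq\operatorname{conv}(U^\top\mathcal A_i).$$

The query's objective is a function of $U^\top x$ with convex sublevel sets. So no action in a later level scores higher than the best action in $\mathcal A_i$. By the tie-breaking rule, the true answer equals the simulated answer. It lies in one of the first $K$ levels, so its true reward is zero. By induction, the true run coincides with the simulated run.

The failure probabilities above sum to less than $1/2$, because $d\ge2mk$ and $k\ge1152m^2u$. So with probability at least $1/2$, over the instance and the algorithm, the instance has at most $A$ actions, all in the unit ball, and $R(T)\ge T/72$. By averaging, some fixed instance of this kind has $\mathbb ER(T)\ge T/144$. ∎
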